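# A short proof of asymptotic normality in sublinear expectation linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Shi, Wang and Yang (2013) estimate a regression coefficient by minimizing the largest of several blockwise mean squared errors. Their main theorem states that this mini-max estimator is asymptotically normal. This note proves the theorem by evaluating the losses at one point, the least squares estimator of the noisiest block. With probability tending to one, that point solves the mini-max problem exactly. The proof needs only second moments, the law of large numbers and the classical central limit theorem. It also covers uncertain means, where it corrects the stated covariance. When the number of blocks tends to infinity, the theorem is shown to be false without a further condition, and the same proof applies under a separation condition.

*Key words:* Sublinear expectation, mini-max estimator, least squares, saddle point, asymptotic normality.

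*Running head:* Mini-max regression by one block.

## 1 Introduction

Regression errors observed in different periods need not share a distribution. The sublinear expectation of Peng (2009) describes such errors by a family of distributions and evaluates a loss by its worst expectation over the family. Lin, Shi, Wang and Yang (2013), hereafter LSWY, built a regression method on this idea. They divide the sample into homogeneous blocks and minimize the largest blockwise squared loss. Their main result, Theorem 3.1, gives a normal limit whose covariance is determined by the noisiest block.

The proof in LSWY has two stages. The maximum is first replaced, as a function of the parameter, by the loss of the noisiest block. That loss is then rescaled, and its minimizer is treated by the theory of convex random functions (Pollard 1991; Hjort and Pollard 1993). The first stage is the delicate one, because the error of the replacement depends on the parameter.

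Later work on such models includes Lin, Dong, Song and Zhu (2017), who study a two-step penalized estimator, and Yang and Yao (2021), who exchange the minimum and maximum in the population problem and prove consistency of a moving-block estimator. Lin, Shi, Wang and Yang (2016) treat finite families of error distributions. I have not seen the text of that article, and all comparisons below are with the 2013 paper. Meitz and Shapiro (2025) obtain limit laws for general mini-max estimators by sensitivity analysis. For squared loss, their Lipschitz assumption requires fourth moments of the covariates.

Two earlier observations are closest to this note. LSWY themselves identify their estimator with least squares on the noisiest block, approximately in their formula (3.5) and outright in the proof of their Theorem 3.3. They infer this from the replacement described above. Mo, Tang, Xue, Liu and Zhu (2024, Section 3.1) note that the population mini-max solution is one group's own coefficient if that group has the largest risk there. This is the elementary saddle point criterion, and no novelty is claimed for it.

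The contribution here is to verify that criterion in the sample, which removes both stages of the original proof. The losses are compared at a single explicit point, so no random function has to be approximated and no theorem on convergence of minimizers is needed.

Section 2 states the model. Section 3 gives the main theorem and its version for uncertain means. Section 4 concerns a growing number of blocks. The proofs are in the Appendix, where the proof of the main theorem comes first and depends on none of the others.

## 2 Model

The data form $m$ blocks of size $n$:
$$
Y_{ij}=\beta'\mathbf x_{ij}+\varepsilon_{ij},\qquad i=1,\dots,m,\quad j=1,\dots,n. \tag{2.1}
$$
The covariates are copies of a vector $\mathbf x\in\mathbb R^p$, and $\Sigma=E[\mathbf x\mathbf x']$ is finite. The errors of block $i$ have distribution $F_i$, with finite second moment. The associated sublinear expectation is $\mathbb E[g(\varepsilon)]=\max_iE_{F_i}[g(\varepsilon)]$. The sampling condition of LSWY, together with their assumptions on the covariates, is the following.

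*C1.* Within each block, the pairs $(\mathbf x_{ij},\varepsilon_{ij})$ are independent and identically distributed, and $\varepsilon_{ij}$ is independent of $\mathbf x_{ij}$.

Different blocks may depend on one another in any way. Limits are taken as $n\to\infty$, with $p$ and the distributions fixed. The number $m$ is fixed until Section 4.

LSWY leave the parameter set $\mathcal B$ unspecified and minimize without constraint in their proof. Here $\mathcal B$ is any subset of $\mathbb R^p$ having $\beta$ as an interior point. An estimator may be defined arbitrarily on samples for which its minimum is not attained.

## 3 Estimation

Write
$$
L_i(b)=\frac1n\sum_{j=1}^n(Y_{ij}-b'\mathbf x_{ij})^2
$$
and
$$
s_i^2=\frac1n\sum_{j=1}^n\varepsilon_{ij}^2,\qquad
w_i=\frac1n\sum_{j=1}^n\mathbf x_{ij}\varepsilon_{ij},\qquad
S_i=\frac1n\sum_{j=1}^n\mathbf x_{ij}\mathbf x_{ij}'.
$$
Expanding the square gives
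$$
L_i(\beta+u)=s_i^2-2u'w_i+u'S_iu. \tag{3.1}
$$

**Case 1.** In the mean-certainty model, every $F_i$ has mean zero. Let $\sigma_i^2$ be its variance. As in LSWY, one index $i_*$ is assumed to satisfy
$$
\sigma_{i_*}^2>\sigma_i^2\quad\text{for all } i\ne i_*. \tag{3.2}
$$
The mini-max estimator is
$$
\hat\beta_G=\arg\min_{b\in\mathcal B}\max_{1\le i\le m}L_i(b).
$$
Let $\hat\beta_*$ be the ordinary least squares estimator computed from block $i_*$ alone. The second conclusion of the next theorem is Theorem 3.1 of LSWY.

**Theorem 3.1** *In the mean-certainty model, suppose that C1 and (3.2) hold and that $\Sigma$ is positive definite. With probability tending to one, $\hat\beta_G$ exists, is unique and equals $\hat\beta_*$. Moreover,*
$$
\sqrt n(\hat\beta_G-\beta)\xrightarrow{d}N\left(0,\sigma_{i_*}^2\Sigma^{-1}\right).
$$

The proof is in the Appendix. The following remark compares it with the original and explains the role of (3.2).

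**Remark 3.1**

(1) LSWY treat $\max_iL_i(b)-L_{i_*}(b)$ as a small remainder that does not involve $b$. In general it does involve $b$. For $p=1$, formula (3.1) shows that it is unbounded whenever some $S_i$ exceeds $S_{i_*}$. Completing their route requires a comparison that is uniform near $\beta$, and an argument that the minimizer lies there. The proof below needs only that this nonnegative difference vanishes at $\hat\beta_*$.

(2) Assumption (3.2) cannot simply be dropped. Take $p=1$ and two independent blocks whose errors are $\pm1$ with equal probabilities. Then $s_1^2=s_2^2=1$, and (3.1) gives $\hat\beta_G=\beta$ whenever $w_1w_2<0$. The probability of this event tends to $1/2$, which excludes a nondegenerate normal limit.

**Case 2.** Now let $F_i$ have mean $\mu_i$ and variance $\sigma_i^2$. Put
$$
\overline\mu=\max_i\mu_i,\qquad v_i^2=\sigma_i^2+(\overline\mu-\mu_i)^2.
$$
Starting from an initial estimator $\hat\beta$, LSWY define
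$$
\hat{\overline\mu}=\max_i\frac1n\sum_{j=1}^n(Y_{ij}-\hat\beta'\mathbf x_{ij}),\qquad
\tilde\beta_G=\arg\min_{b\in\mathcal B}\max_i\frac1n\sum_{j=1}^n(Y_{ij}-b'\mathbf x_{ij}-\hat{\overline\mu})^2.
$$

**Theorem 3.2** *Suppose that C1 holds, $E[\mathbf x]=0$, $\Sigma$ is positive definite, and $v_{k_*}^2>v_i^2$ for all $i\ne k_*$. Let $\hat\beta$ be the pooled least squares estimator, a minimizer of $\max_iL_i$ over $\mathcal B$, or any other estimator that is bounded in probability. Then*
$$
\sqrt n(\tilde\beta_G-\beta)\xrightarrow{d}N\left(0,v_{k_*}^2\Sigma^{-1}\right).
$$

**Remark 3.2** Theorem 3.3 of LSWY has $\sigma_{k_*}^2$ in place of $v_{k_*}^2$. That value is correct only when $\mu_{k_*}=\overline\mu$. For example, $F_1=N(1,1)$ and $F_2=N(0,1)$ give $k_*=2$ and $v_2^2=2$, whereas $\sigma_2^2=1$.

## 4 A growing number of blocks

LSWY also mention letting $m$ tend to infinity to approximate an infinite family of distributions. Under that reading the hypotheses of their theorem are insufficient, however slowly $m$ grows and even if the gap in (3.2) is uniform.

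**Proposition 4.1** *Let $m=m_n\to\infty$ be any sequence. There is a model satisfying C1, with $p=1$, $\mathcal B=\mathbb R$, $\Sigma>0$ and fixed mean-zero distributions $F_1,F_2,\dots$, such that $\sigma_1^2=1$, $\sigma_i^2\le1/2$ for $i\ge2$, and*
$$
\limsup_{n\to\infty}P(\hat\beta_G>\beta)=1.
$$

The normal limit would force this probability to tend to $1/2$. An additional hypothesis is therefore unavoidable, and the proof of Theorem 3.1 suggests one. Put $t=\max_i(\operatorname{tr}S_i)^{1/2}$.

**Theorem 4.1** *Let $m=m_n\ge2$ be arbitrary and let $\Sigma$ be positive definite. Suppose that block $i_*$ satisfies C1, with a fixed mean-zero error distribution.*

*(1) The conclusions of Theorem 3.1 hold if*
$$
\frac{\sqrt n}{t}\Big(s_{i_*}-\max_{i\ne i_*}s_i\Big)\xrightarrow{P}+\infty. \tag{4.1}
$$

*(2) Condition (4.1) holds if all blocks satisfy C1, their errors have mean zero and uniformly bounded fourth moments, and the gap $g_n=\sigma_{i_*}^2-\max_{i\ne i_*}\sigma_i^2$ is positive with $m_n=o(ng_n^2)$.*

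**Remark 4.1** LSWY remark that the errors need to be independent only within block $i_*$. For fixed $m$, part (1) justifies this under (3.2), provided that $s_i^2\xrightarrow{P}\sigma_i^2$ in the other blocks.

Some such proviso is needed. Take $p=1$, $m=2$, $E[\mathbf x]>0$ and $\sigma_1^2=1$. Let all errors of block 2 equal one variable $\xi$, independent of the other data, with $P(\xi=3)=P(\xi=-3)=0.05$ and $P(\xi=0)=0.9$. Then $\sigma_2^2=0.9$. On the event $\xi=3$, the maximal loss tends to $9$ along any sequence converging to $\beta$. By (3.1), it has a smaller limit at $\beta+u$ for small fixed $u>0$. Hence $\hat\beta_G$ is inconsistent.

## 5 Appendix: Proofs

**Proof of Theorem 3.1** The vectors $\mathbf x_{ij}\varepsilon_{ij}$ have mean zero and covariance $\sigma_i^2\Sigma$. The law of large numbers and the central limit theorem give, for each $i$,
$$
S_i\xrightarrow{P}\Sigma,\qquad s_i^2\xrightarrow{P}\sigma_i^2,\qquad \sqrt n\,w_i\xrightarrow{d}N(0,\sigma_i^2\Sigma). \tag{5.1}
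$$
With probability tending to one, $S_{i_*}$ is positive definite. By (3.1), $L_{i_*}$ then has the unique minimizer $\hat\beta_*=\beta+S_{i_*}^{-1}w_{i_*}$. Slutsky's lemma yields
$$
\sqrt n(\hat\beta_*-\beta)\xrightarrow{d}N\left(0,\sigma_{i_*}^2\Sigma^{-1}\right). \tag{5.2}
$$

In particular $\hat\beta_*\xrightarrow{P}\beta$, so (3.1) and (5.1) give $L_i(\hat\beta_*)\xrightarrow{P}\sigma_i^2$ for each $i$. By (3.2), with probability tending to one, $L_{i_*}(\hat\beta_*)$ is the largest of these $m$ losses and $\hat\beta_*\in\mathcal B$. When these events occur, every $b\ne\hat\beta_*$ satisfies
$$
\max_iL_i(b)\ \ge\ L_{i_*}(b)\ >\ L_{i_*}(\hat\beta_*)\ =\ \max_iL_i(\hat\beta_*). \tag{5.3}
$$
Thus $\hat\beta_*$ is the unique mini-max solution with probability tending to one, and (5.2) holds for $\hat\beta_G$ as well. $\Box$

**Proof of Theorem 3.2** Both named initial estimators satisfy $L_1(\hat\beta)\le\sum_is_i^2$, as is seen by comparing their objective values with those at $\beta$. Hence
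$$
(\hat\beta-\beta)'S_1(\hat\beta-\beta)\le2L_1(\hat\beta)+2s_1^2=O_p(1),
$$
so $\hat\beta=O_p(1)$ in every case.

Let $\bar{\mathbf x}_i$ and $\bar\varepsilon_i$ be the block averages. Since $E[\mathbf x]=0$, we have $\sqrt n\,\bar{\mathbf x}_i=O_p(1)$, and therefore
$$
\hat{\overline\mu}=\max_i\{\bar\varepsilon_i-(\hat\beta-\beta)'\bar{\mathbf x}_i\}\xrightarrow{P}\overline\mu.
$$
Now $\tilde\beta_G$ is the estimator of Case 1 with the errors replaced by $e_{ij}=\varepsilon_{ij}-\hat{\overline\mu}$. These satisfy
$$
\frac1n\sum_je_{ij}^2=s_i^2-2\hat{\overline\mu}\,\bar\varepsilon_i+\hat{\overline\mu}^{\,2}\xrightarrow{P}v_i^2
$$
and
$$
\frac1{\sqrt n}\sum_j\mathbf x_{ij}e_{ij}
=\frac1{\sqrt n}\sum_j\mathbf x_{ij}(\varepsilon_{ij}-\overline\mu)-(\hat{\overline\mu}-\overline\mu)\sqrt n\,\bar{\mathbf x}_i
\xrightarrow{d}N(0,v_i^2\Sigma),
$$
because $\mathbf x_{ij}(\varepsilon_{ij}-\overline\mu)$ has mean zero and covariance $v_i^2\Sigma$. This is (5.1) with $v_i^2$ in place of $\sigma_i^2$. The rest of the preceding proof uses only (3.1), (5.1) and the uniqueness of the largest limit, so it applies with $k_*$ in place of $i_*$. $\Box$

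**Proof of Proposition 4.1** Take all covariates and errors independent, with covariates uniform on $[1,2]$. Let $F_1$ be uniform on $\{-1,1\}$, so that $s_1^2=1$. The other distributions are defined in stages, starting from $M_0=1$ and $n_0=0$.

Suppose that $F_i$ has been defined for $i\le M_{k-1}$, with $\sigma_i^2\le1/2$ for $i\ge2$. Choose $n_k>n_{k-1}$ so large that $M_k:=m_{n_k}\ge M_{k-1}+k$ and, at $n=n_k$,
$$
P\left(s_i^2\le1\text{ for all }i\le M_{k-1}\right)\ge1-1/k.
$$
This is possible by the law of large numbers. For the new blocks $M_{k-1}<i\le M_k$, let $F_i$ be the distribution of $2\sqrt{n_k}(B-q)$, where $B$ is Bernoulli with parameter $q=1/(8n_k)$. Its mean is zero and its variance is $4n_kq(1-q)<1/2$.

Let $n=n_k$. A new block in which every $B$ is zero has $s_i^2=4nq^2<1$. A new block in which some $B$ is one has
$$
s_i^2\ge4(1-q)^2>1,\qquad nw_i\ge2\sqrt n\,(1-2nq)>0.
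$$
A block of the second kind exists with probability at least $1-(1-q)^{nk}\ge1-e^{-k/8}$.

Consequently, with probability at least $1-1/k-e^{-k/8}$, every loss $L_i$ that is maximal at $\beta$ has derivative $-2w_i<0$ there. The convex function $\max_iL_i$ then has negative right derivative at $\beta$. Its minimizer, which exists because every $S_i\ge1$, therefore exceeds $\beta$. $\Box$

**Proof of Theorem 4.1** (1) The limit (5.2) involves only block $i_*$, so it still holds. The triangle inequality in $\mathbb R^n$ and the Cauchy–Schwarz inequality give
$$
\left|L_i(\hat\beta_*)^{1/2}-s_i\right|\le t\,\|\hat\beta_*-\beta\|\quad\text{for all }i.
$$
By (4.1) and (5.2), with probability tending to one the right side is less than half of $s_{i_*}-\max_{i\ne i_*}s_i$. Then $L_{i_*}(\hat\beta_*)$ is the largest loss, and (5.3) finishes the proof as before.

(2) Let $K$ bound the fourth moments. Chebyshev's inequality gives
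$$
P\left(\max_i|s_i^2-\sigma_i^2|>g_n/4\right)\le\frac{16Km_n}{ng_n^2}\to0.
$$
Outside this event, every $i\ne i_*$ satisfies $s_{i_*}^2-s_i^2\ge g_n/2$, and hence $s_{i_*}-s_i\ge g_n/(4s_{i_*})$. The expression in (4.1) is then at least $\sqrt n\,g_n/(4s_{i_*}t)$. Since $s_{i_*}=O_p(1)$ and $E[t^2]\le m_n\operatorname{tr}\Sigma$, we have $s_{i_*}t=O_p(\sqrt{m_n})$. Condition (4.1) follows from $ng_n^2/m_n\to\infty$. $\Box$
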